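# The Smoothness Frontier for Root-NT Panel Inference with Generated Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the nuisance functions of a partially linear panel depend on an estimated unit coordinate, their smoothness limits how wide the panel can be before $\sqrt{NT}$ inference fails. Let $N=T^{\gamma+o(1)}$, let there be $d$ covariates, and let $s$ be the sum of the Hölder orders of the two nuisance functions. We construct an estimator with the oracle Gaussian limit and a consistent standard error whenever

$$s>\min\Big\{\frac{d(1+\gamma)}2,\ \max\Big(1+\gamma,\frac{d+1}2\Big)\Big\}.$$

If the two orders are equal and the inequality is reversed, no estimator is uniformly $\sqrt{NT}$-consistent. The previous theorem for this model requires $N\asymp T$, both orders above three, and $s>d+1$. We also remove its known dependence range, uniform covariates, and third-moment restriction. The estimator weights local instrumental-variable residuals by a determinant, which cancels coordinate error at every order.

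## 1 Introduction

Error in an estimated unit coordinate does not average out across the units of a panel. Adding units lowers the sampling error of a common slope and leaves the bias from coordinate error in place. Zhou [Zho26] identifies the order-$T^{-1}$ part of this bias in a partially linear model and subtracts an estimate of it. The corrected estimator supports $\sqrt{NT}$ inference when $N$ and $T$ are proportional. This paper asks how far such inference can be extended, to wider panels and rougher nuisance functions, by any method.

Three observations are enough to see how all orders of the bias can be removed together. Suppose they come from different units, and that the confounding terms in the treatment $D$ and outcome $Y$ are affine in the coordinates $\alpha_1,\alpha_2,\alpha_3$. Least-squares partialling out applies the matrix

$$\frac{ww^\top}{\|w\|^2},\qquad w=(\alpha_2-\alpha_3,\ \alpha_3-\alpha_1,\ \alpha_1-\alpha_2)^\top .$$

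This matrix is nonlinear in the coordinates, so even an independent and unbiased coordinate estimate distorts it. The vector $w$, however, is linear in them. Separate stretches of the unit histories supply independent unbiased copies $w^{(1)}$ and $w^{(2)}$. The product $(w^{(1)\top}D)\{w^{(2)\top}(Y-\theta_0D)\}$ then has mean zero exactly. We extend this construction to local polynomials of any degree, with no loss of first-order precision.

What remains is approximation error, which depends on how small the local regressions can be made. Within one unit, covariates can be matched to distance $T^{-1/d}$. Across units, observations can be matched to distance $(NT)^{-1/(d+1)}$, but the measurements locate a coordinate only to within $T^{-1/2}$. These three scales produce the threshold

$$s_*(\gamma)=\min\Big\{\frac{d(1+\gamma)}2,\ \max\Big(1+\gamma,\frac{d+1}2\Big)\Big\}.\tag{1.1}$$

Theorem 5.2 gives oracle inference when $s>s_*(\gamma)$. Theorem 5.3 shows that, for equal smoothness orders, the $\sqrt{NT}$ rate is unattainable when $s<s_*(\gamma)$. For example, take five covariates and nuisance functions of order four. The theorem of [Zho26] covers $N\asymp T$. Ours covers $N=T^\gamma$ for every $\gamma<7$, and no procedure works for $\gamma>7$.

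The model and question come from [Zho26], which is the closest earlier work. Its Theorem 5.3 treats sample-mean coordinates, and its Theorem 6.2 treats coordinates defined by a smooth moment. We obtain the same limiting variance under weaker assumptions in both cases, using a different estimator. Huang [Hua26] considers generated fixed effects in cross-sectional moments, where the rate is $\sqrt N$. Freeman and Kristensen [FK26] and Chen and Freeman [CF26] study $\sqrt{NT}$ inference when the nuisance is a function of latent unit and time effects.

Higher-order removal of incidental-parameter bias is available when the moment function is known up to finite-dimensional parameters. Jackknife corrections [HN04, DJ15] and higher-order orthogonal moments [BJW26, BJNW26] serve this purpose, and Evdokimov and Zeleneev [EZ26] give corresponding corrections for small measurement errors. Here the dependence on the coordinate is itself unknown and may have few derivatives.

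Several ingredients are borrowed. Estimating a polynomial by products of independent measurements is a standard use of repeated data [HNIP91], and it is central to Bonhomme, Jochmans, Newey, and Weidner [BJNW26]. They also transform the moment to replace an inverse Jacobian by a scalar, which is close in spirit to clearing the denominator above. Determinant weights remove inversion bias in randomized least squares [DM19, DWH19]. With observed controls, the condition that $s$ exceed half their dimension appears in [DN94, RTLV09, NR18, MBKW24]. Our within-unit estimator is a local form of the series estimator of [DN94], and our two independent residuals parallel the double cross-fitting of [NR18]. The converse combines random bumps [RTLV09], moment matching against a change in error variance [WBCL08], and oscillations concealed by Gaussian noise [Fan91]. The contributions of this paper are the pooled estimator, its limit theory, and the frontier (1.1).

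Section 2 sets up the model. Section 3 gives the exact cancellation, and Section 4 defines the estimator. Section 5 states the main theorem and its converse. Section 6 covers smooth moment coordinates, and Section 7 concludes. All proofs are in the appendices.

## 2 Model and Attainable Resolution

### 2.1 Panel model and oracle variance

The data are $W_{it}=(Y_{it},D_{it},X_{it},Z_{it})$ for $i\le N$ and $t\le T$, with $X_{it}\in[0,1]^d$. As in [Zho26], an unobserved $\alpha_i\in[0,1]$ enters three equations:

$$Z_{it}=\alpha_i+\zeta_{it},\qquad D_{it}=m_0(X_{it},\alpha_i)+v_{it},\qquad Y_{it}=\theta_0D_{it}+h_0(X_{it},\alpha_i)+\varepsilon_{it}.\tag{2.1}$$

Coordinates are treated as fixed. The mean restrictions are contemporaneous:

$$\mathbb E[\zeta_{it}]=0,\qquad \mathbb E[v_{it}\mid X_{it}]=\mathbb E[\varepsilon_{it}\mid X_{it}]=\mathbb E[v_{it}\varepsilon_{it}\mid X_{it}]=0.\tag{2.2}$$

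They allow past disturbances to affect later covariates and treatments. They also allow $\zeta$ to be correlated with $X$, $v$, and $\varepsilon$.

If the coordinates and regression functions were known, the partialling-out score [Rob88] at $\theta_0$ would be $v_{it}\varepsilon_{it}$. The resulting oracle variance is $\sigma^2=\Omega/J^2$, where

$$J=\frac1N\sum_i\mathbb E[v_{i0}^2],\qquad \Omega=\frac1N\sum_i\sum_{j\in\mathbb Z}\mathbb E[v_{i0}\varepsilon_{i0}v_{ij}\varepsilon_{ij}].$$

The functions $m_0$ and $h_0$ have Hölder orders $\tau_m,\tau_h>0$, and $s=\tau_m+\tau_h$. The Hölder norm of order $\tau$ on $[0,1]^{d+1}$ bounds all partial derivatives through order $k=\lceil\tau\rceil-1$, together with the $(\tau-k)$-Hölder seminorms of those of order $k$. Limits are taken as $T\to\infty$ with

$$\log N/\log T\to\gamma\in(0,\infty).\tag{2.3}$$

### 2.2 Within-unit and pooled resolution

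For $d\ge1$, define

$$\lambda_{\rm w}=T^{-1/d},\qquad \lambda_{\rm p}=\max\{T^{-1/2},(NT)^{-1/(d+1)}\},\qquad \lambda_*=\min\{\lambda_{\rm w},\lambda_{\rm p}\}.$$

The first scale is available from one history, and the second from pooling units with similar measurements. Local polynomials at scale $\lambda_*$ leave two approximation errors whose product has order $\lambda_*^s$. By (2.3),

$$\lambda_*=(NT)^{-1/\{2s_*(\gamma)\}+o(1)}.\tag{2.4}$$

Thus $s>s_*(\gamma)$ says that this product is smaller than $(NT)^{-1/2}$ by a power of $T$. The difficulty in the pooled case is that the cells can be barely wider than the coordinate error.

## 3 Removing Coordinate Bias at Every Order

Consider a local regression with $k$ observations and a $k\times q$ regressor matrix $P$. For a fixed $q\times k$ matrix $H$, define

$$R(P)=\det(HP)\,I_k-P\operatorname{adj}(HP)\,H,\tag{3.1}$$

where $\operatorname{adj}$ is the adjugate. When $HP$ is invertible, $R(P)y$ is the instrumental-variable residual of $y$ on $P$, with instruments $H^\top$, multiplied by $\det(HP)$.

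**Proposition 3.1** (Exact cancellation).

*(i) For every $P$, $R(P)P=0$.*

*(ii) If $\widetilde P$ has independent integrable columns and mean $P$, then $\mathbb E R(\widetilde P)=R(P)$.*

*(iii) Let $P^{(1)},P^{(2)}$ be as in (ii). Let $v,\varepsilon$ be centered, square-integrable vectors with $\mathbb E[v\varepsilon^\top]=0$. If $P^{(1)}$, $P^{(2)}$, and $(v,\varepsilon)$ are independent, then for fixed vectors $m,h$,*

$$\mathbb E\big[\{R(P^{(1)})(m+v)\}^\top R(P^{(2)})(h+\varepsilon)\big]=\{R(P)m\}^\top R(P)h .$$

Appendix B.1 gives the proof. The right side of (iii) involves only the true regressors. By (i), it is unchanged when polynomial approximations are subtracted from $m$ and $h$.

Proposition 3.3 of [Zho26] shows that buffered splitting eliminates the covariance part of the reuse bias but leaves a curvature part. Formula (3.1) has no curvature in any one column of $P$. Giving each column its own coordinate estimates therefore removes that part and all its higher-order analogues.

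## 4 Feasible Estimation

### 4.1 Layers, windows, and cells

Fix an integer $p\ge1$ with $p\ge\lceil\max(\tau_m,\tau_h)\rceil-1$. For large $T$, set

$$L=\lceil e^{(\log T)^{1/3}}\rceil,\qquad \omega=e^{(\log T)^{1/2}},\qquad \eta=\omega^{-1/8},\qquad \lambda=1/\lfloor(\omega\lambda_*)^{-1}\rfloor .$$

These choices use neither the dependence structure nor the exact smoothness orders.

Divide the dates into two consecutive halves, and divide each half into residue classes modulo $L$. The observations of all units at the dates of one class form a *layer*. There are $2L$ layers, and every observation belongs to exactly one. Residuals are computed separately in each layer. Partition $[0,1]^d$ into cubes of side $\lambda$, and use one of the following designs.

*Within design: $\lambda_{\rm w}\le\lambda_{\rm p}$, or $d=0$.* A *cell* $\mathsf c$ consists of the layer's observations from one unit and one cube, with center $x_{\mathsf c}$. Let $\pi$ list the $q$ monomials of total degree at most $p$ in $d$ variables. Let $\widehat P$ have rows $\pi\{(X_{it}-x_{\mathsf c})/\lambda\}^\top$, and set $P^{(1)}=P^{(2)}=\widehat P$. When $d=0$, there is a single cube and $\pi=1$.

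*Pooled design: $\lambda_{\rm p}<\lambda_{\rm w}$.* Let $\pi$ list the $q$ monomials of total degree at most $p$ in $d+1$ variables. Let $B$ be twice the sum of their degrees in the last variable. In the half that does not contain the layer, choose $B+1$ *windows* of $T_0=\lfloor T/(4B+8)\rfloor$ consecutive dates. Keep them at least $T_0$ dates from each other and from the layer's half. Write $A_{ib}$ for the mean of $Z_{it}$ over window $b=0,\dots,B$.

The pilot $\widehat\alpha_i$ is $A_{i0}$ clipped to $[0,1]$. Partition $[0,1]$ into intervals of length $\lambda$. A cell consists of the layer's observations for which $(X_{it},\widehat\alpha_i)$ lies in one product of a cube and an interval, with center $(x_{\mathsf c},a_{\mathsf c})$. The rows of $\widehat P$ are

$$\pi\Big(\frac{X_{it}-x_{\mathsf c}}\lambda,\frac{\widehat\alpha_i-a_{\mathsf c}}\lambda\Big)^\top .$$

To form $P^{(1)}$ and $P^{(2)}$, replace each power $\{(\widehat\alpha_i-a_{\mathsf c})/\lambda\}^j$ by a product of $j$ factors $(A_{ib}-a_{\mathsf c})/\lambda$. Assign the windows $1,\dots,B$ so that each supplies exactly one factor in one column of one of the two matrices.

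### 4.2 Slope and standard error

Retain a cell with $k\ge1$ observations if $\lambda_{\min}(\widehat P^\top\widehat P)\ge\eta k$. In a retained cell, put $H=(\widehat P^\top\widehat P)^{-1}\widehat P^\top$, $R_1=R(P^{(1)})$, and $R_2=R(P^{(2)})$. In other cells put $R_1=R_2=0$. Cell by cell, compute

$$\widehat v^{(1)}=R_1D,\qquad \widehat v^{(2)}=R_2D,\qquad \widehat y=R_2Y .$$

The estimator is

$$\widehat J=\frac1{NT}\sum_{i,t}\widehat v^{(1)}_{it}\widehat v^{(2)}_{it},\qquad \widehat\theta=\frac1{NT\widehat J}\sum_{i,t}\widehat v^{(1)}_{it}\widehat y_{it}.\tag{4.1}$$

For the standard error, let $\widehat\psi_{it}=\widehat v^{(1)}_{it}(\widehat y_{it}-\widehat\theta\widehat v^{(2)}_{it})$. Cut the dates into $\lceil T/L\rceil$ consecutive batches $\mathcal T_j$ of length at most $L$, and set

$$\widehat\Omega=\frac1{NT}\sum_i\sum_j\Big(\sum_{t\in\mathcal T_j}\widehat\psi_{it}\Big)^2,\qquad \widehat\sigma^2=\widehat\Omega/\widehat J^2 .$$

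If $\widehat J$ or $\widehat\Omega$ is zero, report $\widehat\theta=0$ and $\widehat\sigma=1$.

## 5 Asymptotic Theory

### 5.1 Primitive conditions

For a stationary process, let $\beta(j)$ be the total variation distance between the joint law of its values at dates $t\le0$ and $t\ge j$ and the product of those two marginal laws.

**Assumption 5.1.** *The positive constants $c_0,C_0,C_1,\dots$ do not depend on $i,N,T$.*

(i) Coordinates. *Every interval $I$ contains at most $C_0(N|I|+\log N)$ of the $\alpha_i$.*

(ii) Sampling and dependence. *Unit histories are independent, and their laws may differ. Each process $(X_{it},\zeta_{it},v_{it},\varepsilon_{it})_{t\in\mathbb Z}$ is strictly stationary with $\beta(j)\le C_0\exp(-j^{c_0})$. The density of $X_{it}$ is at most $C_0$.*

(iii) Moments. *Equations (2.1) and (2.2) hold. For each integer $r\ge1$, $\mathbb E[|v_{it}|^r+|\varepsilon_{it}|^r\mid X_{it}]+\mathbb E|\zeta_{it}|^r\le C_r$.*

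(iv) Smoothness. *The Hölder norms of $m_0$ and $h_0$, of orders $\tau_m$ and $\tau_h$, are at most $C_0$.*

(v) Nondegeneracy. *$J\ge c_0$ and $\Omega\ge c_0$.*

Assumption 5.1 of [Zho26] implies these conditions. Its spacing bound gives (i), and its finite dependence range gives (ii). Its bounded, independent disturbances give (iii), and (v) follows from the positivity of its variance (5.8). Independent coordinates with a bounded density satisfy (i) with probability tending to one, as shown in Appendix E.1. The theorem then applies conditionally on them.

### 5.2 The main theorem

**Theorem 5.2** (Oracle inference above the frontier). *Suppose (2.3) and Assumption 5.1 hold, and $s>s_*(\gamma)$. Then*

$$\sqrt{NT}(\widehat\theta-\theta_0)=\frac1{J\sqrt{NT}}\sum_{i,t}v_{it}\varepsilon_{it}+o_p(1),\qquad \widehat\sigma^2-\sigma^2=o_p(1),$$

*and*

$$\frac{\sqrt{NT}(\widehat\theta-\theta_0)}{\widehat\sigma}\rightsquigarrow\mathcal N(0,1).$$

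*The conclusions hold along every sequence of laws satisfying the assumption with the same constants, and hence uniformly over those laws.*

Appendix D.1 proves the theorem. Under the assumptions of [Zho26], $\sigma^2$ equals the limiting variance obtained there. Table 1 compares the conditions.

**Table 1.** Conditions for studentized $\sqrt{NT}$ inference with a sample-mean coordinate

| | [Zho26, Theorem 5.3] | Theorem 5.2 |
|---|---|---|
| Panel shape | $N/T\to\kappa_0\in(0,\infty)$ | Any $\gamma$ with $s_*(\gamma)<s$ |
| Smoothness when $N\asymp T$ | $\tau_m,\tau_h>3$ and $s>d+1$ | $s>d$ if $d\le2$; $s>(d+1)/2$ if $d\ge3$ |
| Coordinates | Quasi-uniform grid | Upper bound on local counts |
| Covariates | I.i.d. uniform, independent of disturbances | Bounded density, feedback allowed |
| Dependence | Known finite range | Mixing at an unknown stretched-exponential rate |
| Disturbances | Bounded, $\varepsilon$ independent, third-moment restriction | All moments finite, (2.2) |

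### 5.3 The converse

Let $\mathcal G_{NT}$ be the following submodel. The covariates are i.i.d. uniform. The arrays $\zeta,v,\varepsilon$ are i.i.d. centered Gaussian, independent of each other and of the covariates. The variance of $\zeta$ is one, and the other two variances lie in $[1,2]$. Assumption 5.1(i) and (iv) hold, with $C_0$ larger than a universal constant. For suitable constants, every law in $\mathcal G_{NT}$ satisfies Assumption 5.1.

**Theorem 5.3** (Failure of the root-$NT$ rate below the frontier). *Let $d\ge1$, let (2.3) hold, and put $\delta=|\tau_m-\tau_h|$. Suppose that either*

*(a) $2\max(\tau_m,\tau_h)<s_*(\gamma)$; or*

*(b) $s<1+\gamma$ and $d>\max(2+2\delta,4\delta)$.*

*Then there is $\epsilon>0$ such that*

$$\liminf_{T\to\infty}\ \inf_{\widetilde\theta}\ \sup_{\mathcal G_{NT}}\ \mathbb P\big(\sqrt{NT}\,|\widetilde\theta-\theta_0|\ge T^\epsilon\big)\ge\frac12,$$

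*where the infimum is over all estimators.*

Appendix E gives the proof. When $\tau_m=\tau_h$, condition (a) is $s<s_*(\gamma)$, so the two theorems meet. Condition (b) shows that the limit $\gamma\le s-1$ is also necessary for unequal orders when there are enough covariates.

For equal orders, the frontier also shows when the measurements $Z_{it}$ are useful. If $d\le2$ or $\gamma\le1/d$, the first term of (1.1) is the minimum, and regressions within units reach it. Otherwise the pooled resolution is finer by a power of $T$.

## 6 Smooth Scalar Moment Extension

Following Section 6 of [Zho26], the coordinate may instead be identified by a known function $g(W,a)$ of the date-$t$ observables.

**Assumption 6.1.** *Assumption 5.1 holds without $Z$ and $\zeta$, and the process in part (ii) includes the map $a\mapsto g(W_{it},a)$. On the known interval $\mathcal A=[-c_0,1+c_0]$, this map is twice continuously differentiable, and it and both derivatives are bounded by $C_0$. Moreover, $\mathbb E g(W_{it},\alpha_i)=0$ and $|\mathbb E\,\partial_ag(W_{it},a)|\ge c_0$ for all $a\in\mathcal A$.*

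Redefine $A_{ib}$ as the zero in $\mathcal A$ of the average of $g(W_{it},\cdot)$ over window $b$. If there is not exactly one zero, set $A_{ib}=1/2$. The rest of Section 4 is unchanged.

**Theorem 6.2** (Smooth moment coordinates). *Under (2.3) and Assumption 6.1, the conclusions of Theorem 5.2 hold if*

$$s>s_*(\gamma),\qquad \gamma<3,\qquad (1+\gamma)\min(\tau_m,\tau_h)>(\gamma-1)s_*(\gamma).$$

Appendix D.2 gives the proof. The last two inequalities account for the bias of the window roots, and they hold automatically when $\gamma\le1$. For $N\asymp T$, the smoothness requirement is therefore the one in Table 1. Theorem 6.2 of [Zho26] requires $\tau_m,\tau_h>3$ and $s>d+5$.

## 7 Conclusion

The reuse bias of a generated coordinate can be removed at every order without raising the asymptotic variance. The limit on $\sqrt{NT}$ inference then comes from the resolution at which observations can be compared. For equal smoothness orders, that limit is (1.1).

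We do not settle the boundary case $s=s_*(\gamma)$ or the exact frontier for all unequal orders. Nor do we claim that the extra conditions in Theorem 6.2 are necessary. The results are asymptotic, and the number of windows grows quickly with $p$ and $d$. We have not studied finite-sample performance, and the full-history correction of [Zho26] may be preferable in moderate square panels.

---

**Appendix roadmap.** Appendix A reduces each layer to independent data. Appendix B proves the determinant identity and the bounds for single cells. Appendix C controls the score remainder in a layer. Appendix D combines the layers to prove Theorems 5.2 and 6.2. Appendix E proves the converse.

Throughout, $T$ is large. The constants $C,c>0$ may change from line to line and depend only on $d,p,\tau_m,\tau_h,\gamma$ and the constants in the assumptions. A quantity is *negligible* if it is $O(T^{-M})$ for every $M$, uniformly over units and laws. For all fixed $a,b>0$, we have $L^a\omega^{-b}\to0$, $\omega^aT^{-b}\to0$, and $L^b/\log T\to\infty$. In particular, $\beta(L)$ is negligible. Put $r_T=(\omega/T)^{1/2}$.

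## A Reduction to Independent Data

### A.1 Mixing bounds

Take $k$ successive finite sets of dates, with gaps of at least $L$. A unit's variables on these sets have a joint law within total variation $(k-1)\beta(L)$ of the product of the $k$ marginal laws. This standard blocking bound [Yu94] follows by separating the last set from the others and repeating.

If two laws are within total variation $b$, a maximal coupling and the Cauchy–Schwarz inequality give

$$|\mathbb E_1F-\mathbb E_2F|\le b^{1/2}\{(\mathbb E_1F^2)^{1/2}+(\mathbb E_2F^2)^{1/2}\}.\tag{A.1}$$

**Lemma A.1.** *Let $Q_t$ be a fixed centered function of one unit's date-$t$ variables, with uniformly bounded moments of every order. Then:*

*(a) $|\mathbb EQ_0Q_j|\le C\beta(j)^{1/2}$ for $j\ge1$;*

*(b) $\mathbb E(\sum_{t\le T}Q_t)^4\le CL^2T^2$;*

*(c) for the average $\bar Q$ over a window, $\mathbb P(|\bar Q|>r_T/L)$ is negligible.*

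*Proof.* Part (a) is (A.1) with $F=Q_0Q_j$.

For (b), split the sum into residue classes modulo $L$. Under independence, a class sum has fourth moment at most $C(T/L)^2$. By (A.1), the actual moment differs negligibly. Minkowski's inequality over the $L$ classes gives the bound.

For (c), split the window in the same way. Each class has at least $cT/L$ dates and can be treated as independent at negligible cost. Truncation at $T^{1/4}$ changes the sample with negligible probability and changes the mean negligibly. Since $T^{1/4}r_T\to0$, Bernstein's inequality bounds the probability that the centered, truncated class average exceeds $r_T/(2L)$ in absolute value by $2\exp(-c\omega/L^3)$. This is negligible. A union bound over classes completes the proof. $\square$

### A.2 The reference law

Write $\Delta_{ib}=A_{ib}-\alpha_i$. Windows have equal length, so the law of $\Delta_{ib}$ does not depend on $b$. We use only two properties of the first step:

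$$\mathbb P(|\Delta_{ib}|>r_T)\ \text{is negligible},\qquad \big|\mathbb E[\Delta_{ib}\mathbf 1\{|\Delta_{ib}|\le r_T\}]\big|\le b_T .\tag{A.2}$$

For sample means, Lemma A.1(c) gives the first property. Because $\Delta_{ib}$ is centered with bounded variance, the second then holds with negligible $b_T$.

Fix a layer. It has $n_0\asymp T/L$ dates and $n=Nn_0$ observations. Define a *reference law* $\mathbb P^\circ$ under which all the layer's triples $(X_{it},v_{it},\varepsilon_{it})$ and all the $A_{ib}$ are mutually independent. Each triple keeps its actual marginal law. Each $A_{ib}$ has the law of $\alpha_i+\Delta_{ib}\mathbf 1\{|\Delta_{ib}|\le r_T\}$. In the within design the $A_{ib}$ are omitted.

By the blocking bound, the actual joint law of these variables is within total variation

$$N(n_0+B)\beta(L)+\sum_{i,b}\mathbb P(|\Delta_{ib}|>r_T)$$

of $\mathbb P^\circ$. This is negligible because $N$ is polynomial in $T$. All residuals in the layer are functions of these variables. Under $\mathbb P^\circ$,

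$$|A_{ib}-\alpha_i|\le r_T,\qquad \mathbb E^\circ A_{ib}=\alpha_i^*,\qquad |\alpha_i^*-\alpha_i|\le\min(b_T,r_T),\tag{A.3}$$

where $\alpha_i^*$ does not depend on $b$.

## B Determinant Identities and Cell Bounds

### B.1 Proof of Proposition 3.1

Part (i) follows from $\operatorname{adj}(S)S=\det(S)I_q$.

For (ii), let $P_{j\cdot}$ be row $j$ of $P$. The formula for a bordered determinant gives

$$\{R(P)y\}_j=\det\begin{pmatrix}HP&Hy\\P_{j\cdot}&y_j\end{pmatrix}.$$

For $l\le q$, column $l$ of this matrix is a linear function of column $l$ of $P$ alone. The last column does not involve $P$. The determinant is therefore multilinear in the columns of $P$, and independence lets us replace each column by its mean.

For (iii), independence and (ii) make the expectation equal to $\operatorname{tr}\{R(P)^\top R(P)\,\mathbb E[(h+\varepsilon)(m+v)^\top]\}$. The inner expectation is $hm^\top$. $\square$

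### B.2 Discarded cells

The rest of Appendix B and all of Appendix C work under $\mathbb P^\circ$. We take $d\ge1$ until the end of Appendix C.

In the pooled design, put $\rho=r_T/\lambda$ and $\bar k=n\lambda^{d+1}$. In the within design, put $\rho=0$ and $\bar k=n_0\lambda^d$. There are $n/\bar k$ cells, counting empty ones. Since $\omega\lambda_*\le\lambda\le2\omega\lambda_*$,

$$\rho\le\omega^{-1/2},\qquad \bar k\ge c\omega/L,\qquad \lambda\le T^{-c}.\tag{B.1}$$

The pooled design is used only if $(NT)^{-1/(d+1)}<T^{-1/d}$, that is, $N^d>T$. In that design,

$$N\lambda\ge\omega(N^d/T)^{1/(d+1)}\ge\omega.\tag{B.2}$$

**Lemma B.1.** *The number $n_{\rm out}$ of observations in cells that are not retained satisfies $\mathbb E^\circ n_{\rm out}\le Cn\omega^{-c}$.*

*Proof.* Consider one pooled cell. For every observation of the layer, let $u_{it}=\lambda^{-1}(X_{it}-x_{\mathsf c},\alpha_i-a_{\mathsf c})$. These points are independent. Let $\nu(S)$ count those in a set $S$. Put $U=[-1,1]^{d+1}$ and, for unit vectors $z$,

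$$S_z=\{u\in U:|z^\top\pi(u)|\le2\sqrt\eta\}.$$

Suppose the cell has $k$ observations and is discarded. Then $\|\widehat Pz\|^2<\eta k$ for some $z$, so at least $k/2$ entries of $\widehat Pz$ are at most $\sqrt{2\eta}$ in absolute value. Replacing the pilot by $\alpha_i$ moves an entry by at most $C\rho=o(\sqrt\eta)$ and keeps the point in $U$. Hence $k\le2\sup_z\nu(S_z)$.

The Remez inequality of [BG73] states that $\sup_U|F|\le(4l|U|/|S|)^p\sup_S|F|$ for a polynomial $F$ of degree at most $p$, a convex body $U\subset\mathbb R^l$, and a measurable $S\subset U$ of positive measure. Since $\sup_U|z^\top\pi|\ge c$ for unit $z$, we obtain $|S_z|\le C\eta^{1/(2p)}$.

Each section of $S_z$ along the last coordinate is a union of at most $2p+1$ intervals. Apply Assumption 5.1(i) to each section, and integrate over the first $d$ coordinates using the density bound. With (B.2), this gives

$$\mathbb E^\circ\nu(S_z)\le Cn_0\lambda^d(N\lambda|S_z|+\log N)\le C\bar k\omega^{-c}.$$

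The same calculation gives $\mathbb E^\circ\nu(U)\le C\bar k$.

Each $S_z$ is the intersection of $U$ with two half-spaces in the variable $\pi(u)$. These sets therefore have bounded Vapnik–Chervonenkis dimension. For such a class, the expected supremum of a Rademacher sum over $l$ fixed points is at most $C\sqrt l$ [BLM13, Chapter 13]. Symmetrization yields

$$\mathbb E^\circ\sup_z|\nu(S_z)-\mathbb E^\circ\nu(S_z)|\le C\,\mathbb E^\circ\sqrt{\nu(U)}\le C\sqrt{\bar k}.$$

Summing over the $n/\bar k$ cells and using (B.1) proves the claim.

In the within design, use the points $(X_{it}-x_{\mathsf c})/\lambda$ of the cell's own unit and $U=[-1,1]^d$. The density bound gives $\mathbb E^\circ\nu(S)\le C\bar k|S|$ directly, and the other steps are the same. $\square$

### B.3 Retained cells

In a retained cell with $k$ rows, call $P$ *admissible* if every entry of $P-\widehat P$ is at most $C\rho$ in absolute value. By (A.3), $P^{(1)}$, $P^{(2)}$, and their mean given $\widehat P$ are admissible.

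**Lemma B.2.** *For admissible $P$, write $R=R(P)$. Then, for every $y\in\mathbb R^k$:*

*(a) $|(Ry-y)_j|\le C\rho\eta^{-1}|y_j|+C\|Hy\|$ and $\|Ry\|_\infty\le C\eta^{-1}\|y\|_\infty$;*

*(b) $\|R\|_{\rm op}^2\le C\eta^{-1}$ and $\|R-I\|_F^2\le C(k\rho^2\eta^{-2}+\eta^{-1})$;*

*(c) if an admissible $P'$ differs from $P$ in $k'$ rows, then $\|\{R(P)-R(P')\}y\|_1\le Ck'\rho\eta^{-2}\|y\|_\infty$.*

*Proof.* The rows of $\widehat P$ and $P$ are bounded. By the retention rule, each column of $H$ has norm at most $C/(\eta k)$. Consequently,

$$\|Hy\|\le C\eta^{-1}\|y\|_\infty,\qquad \|H\|_F^2=\operatorname{tr}(\widehat P^\top\widehat P)^{-1}\le q/(\eta k).\tag{B.3}$$

The matrix $S=HP=I+H(P-\widehat P)$ satisfies $\|S-I\|\le C\rho/\eta=o(1)$. Thus $|\det S-1|\le C\rho/\eta$ and $\|\operatorname{adj}S\|\le C$, which proves (a).

Since $\|P\|_F^2\le Ck$, (B.3) gives $\|P\operatorname{adj}(S)H\|_F^2\le C/\eta$. This proves (b).

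For (c), put $S'=HP'$. Then $\|S-S'\|\le Ck'\rho/(\eta k)$, and the determinant and adjugate are Lipschitz near $I$. We have

$$\{R(P)-R(P')\}y=(\det S-\det S')y-P(\operatorname{adj}S-\operatorname{adj}S')Hy-(P-P')\operatorname{adj}(S')Hy .$$

The three terms have $\ell^1$ norms at most $Ck'\rho\|y\|_\infty$ times $\eta^{-1}$, $\eta^{-2}$, and $\eta^{-1}$, respectively. $\square$

## C The Score Remainder in One Layer

Stack the layer's observations, so that $R_1$ and $R_2$ are block diagonal. Let $m$ and $h$ be the vectors of values of $m_0$ and $h_0$ at $(X_{it},\alpha_i)$. Define

$$\widehat\varepsilon=R_2(h+\varepsilon)=\widehat y-\theta_0\widehat v^{(2)},\qquad \Xi=\widehat v^{(1)\top}\widehat\varepsilon-v^\top\varepsilon,$$

$$\Upsilon=\|\widehat v^{(1)}-v\|_4^4+\|\widehat v^{(2)}-v\|_4^4+\|\widehat\varepsilon-\varepsilon\|_4^4 .$$

**Proposition C.1.** *Suppose (A.2) holds and*

$$\sqrt{NT}(\lambda^{\tau_m}+b_T)(\lambda^{\tau_h}+b_T)\le T^{-c}.\tag{C.1}$$

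*Then $\mathbb E^\circ\Xi^2+\mathbb E^\circ\Upsilon\le CNT\omega^{-c}$.*

*Proof.* Let $\mathcal F$ be generated by the layer's covariates and the pilots. It determines the cells, their retention, and each $H$. Put $M=R_1^\top R_2$. Then

$$\Xi=v^\top(M-I)\varepsilon+v^\top Mh+m^\top M\varepsilon+G,\qquad G=(R_1m)^\top R_2h .$$

Write $\bar\tau_m=\min(\tau_m,1)$ and $\bar\tau_h=\min(\tau_h,1)$. Both $P^{(1)}$ and $P^{(2)}$ contain a column of ones, so $R_1$ and $R_2$ annihilate constants in every cell. The true points $(X_{it},\alpha_i)$ of a cell are within $C\lambda$ of each other. Subtracting cell constants and applying Lemma B.2(a) gives

$$\|R_1m\|_\infty+\|R_2m\|_\infty\le C\eta^{-1}\lambda^{\bar\tau_m},\qquad \|R_2h\|_\infty\le C\eta^{-1}\lambda^{\bar\tau_h}.\tag{C.2}$$

*Terms containing disturbances.* Condition on $\mathcal F$ and all $A_{ib}$. The pairs $(v_j,\varepsilon_j)$ are independent and satisfy (2.2). Thus $v_j\varepsilon_l$ and $v_{j'}\varepsilon_{l'}$ are orthogonal unless $\{j,l\}=\{j',l'\}$. The conditional second moment of $v^\top(M-I)\varepsilon$ is therefore at most $C\|M-I\|_F^2$.

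Write $M-I=R_1^\top(R_2-I)+(R_1-I)^\top$. Lemmas B.1 and B.2(b), with (B.1), give

$$\mathbb E^\circ\|M-I\|_F^2\le\mathbb E^\circ n_{\rm out}+Cn(\rho^2\eta^{-3}+\eta^{-2}/\bar k)\le Cn\omega^{-c}.$$

By (C.2) and Lemma B.2(b), the two linear terms have conditional second moments at most

$$C(\|Mh\|^2+\|M^\top m\|^2)\le Cn\eta^{-3}(\lambda^{2\bar\tau_h}+\lambda^{2\bar\tau_m})\le Cn\omega^{-c}.$$

*Conditional mean of $G$.* Consider a retained pooled cell. Given $\mathcal F$, the $2q$ columns of $P^{(1)}$ and $P^{(2)}$ are independent, because they use disjoint windows. Both matrices have mean $P^*$, whose rows are $\pi\{\lambda^{-1}(X_{it}-x_{\mathsf c},\alpha_i^*-a_{\mathsf c})\}^\top$. By Proposition 3.1(ii), the cell contributes $\{R(P^*)m\}^\top R(P^*)h$ to $\mathbb E^\circ[G\mid\mathcal F]$.

Take the Taylor polynomial of $m_0$ of degree $\lceil\tau_m\rceil-1\le p$ at the cell center. At the true points its error is $O(\lambda^{\tau_m})$. Its derivative in the coordinate is bounded, so moving from $\alpha_i$ to $\alpha_i^*$ changes it by $O(b_T)$. Hence $\|m-P^*z\|_\infty\le C(\lambda^{\tau_m}+b_T)$ for some vector $z$. Proposition 3.1(i) and Lemma B.2(a) give

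$$\|R(P^*)m\|_\infty\le C\eta^{-1}(\lambda^{\tau_m}+b_T).$$

The analogous bound holds for $h$. In the within design, the same bounds hold with $P^*=\widehat P$, by Taylor expansion in $x$ at fixed $\alpha_i$. In both designs, (C.1) yields

$$|\mathbb E^\circ[G\mid\mathcal F]|\le Cn\eta^{-2}(\lambda^{\tau_m}+b_T)(\lambda^{\tau_h}+b_T)\le C\sqrt{NT}\,T^{-c}.$$

*Conditional variance of $G$.* In the within design, $G$ is $\mathcal F$-measurable. In the pooled design, $\lambda\ge T^{-1/2}$, so (C.1) forces $s>1$. This implies $\bar s:=\bar\tau_m+\bar\tau_h>1$.

Given $\mathcal F$, $G$ is a function of the $N$ independent vectors $(A_{i1},\dots,A_{iB})$. Let $G^{(i)}$ be its value when vector $i$ is redrawn independently. Only rows belonging to unit $i$ change, and there are $n_0$ such rows in all cells combined. Subtract cell constants from $m$ and $h$, and apply Lemma B.2(c) and (C.2). This gives

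$$|G-G^{(i)}|\le Cn_0\rho\eta^{-3}\lambda^{\bar s}.$$

The Efron–Stein inequality [BLM13, Theorem 3.1] bounds the conditional variance by $\frac12\sum_i\mathbb E^\circ[(G-G^{(i)})^2\mid\mathcal F]$. Since $\rho^2=\omega/(T\lambda^2)$ and $n_0\le T$,

$$\operatorname{Var}^\circ(G\mid\mathcal F)\le CNT\omega^2\lambda^{2(\bar s-1)}\le CNT\cdot T^{-c}.$$

The bound for $\Xi$ follows.

*Fourth moments.* In a retained cell, conditional independence and (B.3) give $\mathbb E^\circ[\|Hv\|^4\mid\mathcal F]\le C\|H\|_F^4\le C(\eta k)^{-2}$. In a discarded cell, $\widehat v^{(1)}-v=-v$. Lemma B.2(a) and (C.2) therefore give

$$\mathbb E^\circ\|\widehat v^{(1)}-v\|_4^4\le C\,\mathbb E^\circ n_{\rm out}+Cn(\rho^4\eta^{-4}+\eta^{-2}/\bar k+\eta^{-4}\lambda^{4\bar\tau_m})\le Cn\omega^{-c}.$$

The other two terms of $\Upsilon$ are bounded in the same way. $\square$

If $d=0$, every cell is retained and $R_1=R_2$ subtracts the cell mean. Then $R_1m=R_2h=0$. The disturbance bounds above hold with $\rho=0$ and $\bar k=n_0$, so the proposition holds without (C.1).

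## D Proofs of the Inference Theorems

### D.1 Proof of Theorem 5.2

For sample means, $b_T$ is negligible. Since $\lambda=\lambda_*T^{o(1)}$, (2.4) and $s>s_*(\gamma)$ give (C.1). The rest of the proof uses the first step only through Proposition C.1.

*Combining the layers.* Markov's inequality under $\mathbb P^\circ$ and the total variation bound in Appendix A.2 show that, under the actual law,

$$\mathbb P\big(|\Xi|>\sqrt{NT}L^{-2}\ \text{or}\ \Upsilon>NTL^{-9}\big)\le CL^9\omega^{-c}$$

in each layer. The union of these events over the $2L$ layers has probability $o(1)$. No independence between layers is needed.

Write $\|Q\|_{NT,r}^r=(NT)^{-1}\sum_{i,t}|Q_{it}|^r$. Summing over layers gives

$$\frac1{\sqrt{NT}}\sum_{i,t}(\widehat v^{(1)}_{it}\widehat\varepsilon_{it}-v_{it}\varepsilon_{it})=O_p(L^{-1}),\tag{D.1}$$

$$\|\widehat v^{(1)}-v\|_{NT,4}+\|\widehat v^{(2)}-v\|_{NT,4}+\|\widehat\varepsilon-\varepsilon\|_{NT,4}=O_p(L^{-2}).\tag{D.2}$$

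*Linear expansion.* Independence across units gives $(NT)^{-1}\sum_{i,t}v_{it}^2=J+O_p(N^{-1/2})$. By (D.2), $\widehat J=J+o_p(1)$. Formula (4.1) gives

$$\sqrt{NT}(\widehat\theta-\theta_0)=\frac1{\widehat J\sqrt{NT}}\sum_{i,t}\widehat v^{(1)}_{it}\widehat\varepsilon_{it}.$$

Let $\psi_{it}=v_{it}\varepsilon_{it}$, and let $\Omega_i$ be its long-run variance. By Lemma A.1(a), for any $k$ consecutive dates,

$$\mathbb E\Big(\sum_t\psi_{it}\Big)^2=k\Omega_i+O(1).\tag{D.3}$$

Thus $(NT)^{-1/2}\sum_{i,t}\psi_{it}$ has variance $\Omega+O(T^{-1})$, and $c_0\le\Omega\le C$. It is a sum of independent unit contributions. By Lemma A.1(b), its Lyapunov ratio is $O(L^2/N)=o(1)$. After division by $\sqrt\Omega$, it therefore converges to $\mathcal N(0,1)$. Together with (D.1), this proves the expansion and the Gaussian limit with $\sigma$ in place of $\widehat\sigma$.

*Standard error.* We have $\widehat\psi=\widehat v^{(1)}\widehat\varepsilon-(\widehat\theta-\theta_0)\widehat v^{(1)}\widehat v^{(2)}$ entrywise. Hölder's inequality and (D.2) give $\|\widehat\psi-\psi\|_{NT,2}=O_p(L^{-2})$.

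Let $\widetilde\Omega$ be the batch statistic computed from $\psi$. Its square root is a seminorm of the array, so

$$|\widehat\Omega^{1/2}-\widetilde\Omega^{1/2}|\le\sqrt L\,\|\widehat\psi-\psi\|_{NT,2}=o_p(1).$$

By (D.3), $\mathbb E\widetilde\Omega=\Omega+O(L^{-1})$. The statistic $\widetilde\Omega$ averages $N$ independent terms, each at most $(L/T)\sum_t\psi_{it}^2$. Its variance is therefore $O(L^2/N)$. Hence $\widehat\Omega=\Omega+o_p(1)$.

The default values in Section 4.2 are thus used with probability tending to zero, and $\widehat\sigma^2=\sigma^2+o_p(1)$. Slutsky's theorem completes the proof. $\square$

### D.2 Proof of Theorem 6.2

We verify (A.2) with $b_T=C\omega/T$. Let $\bar g(a)$ be a window average for unit $i$, and put $G_i=\mathbb E\,\partial_ag(W_{it},\alpha_i)$.

Apply Lemma A.1(c) to $g$ at $\alpha_i$, and to its centered derivative at each point of a grid of mesh $1/T$ in $\mathcal A$. The bound on the second derivative controls the points between. Outside an event of negligible probability,

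$$|\bar g(\alpha_i)|\le r_T/L,\qquad \sup_{a\in\mathcal A}|\bar g'(a)-\mathbb E\bar g'(a)|\le r_T .$$

On this event, $\bar g$ is monotone on $\mathcal A$ with slope at least $c_0/2$ in absolute value. It has exactly one zero there, and $|\Delta_{ib}|\le2r_T/(c_0L)\le r_T$. Taylor's theorem gives

$$\Delta_{ib}=-G_i^{-1}\bar g(\alpha_i)+O(r_T^2).$$

The first term is centered, and all quantities are bounded on the exceptional event. This proves (A.2).

For $d\ge1$, (2.4) shows that the three kinds of terms in (C.1) have orders $T^{e+o(1)}$, with $e$ equal to

$$\frac{1+\gamma}2\Big(1-\frac s{s_*(\gamma)}\Big),\qquad \frac{\gamma-1}2-\frac{(1+\gamma)\min(\tau_m,\tau_h)}{2s_*(\gamma)},\qquad \frac{\gamma-3}2 .$$

All three are negative by hypothesis. Proposition C.1 and the argument of Appendix D.1 now apply. When $d=0$, the estimator does not use the first step. $\square$

## E Proof of the Converse

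We construct two mixtures of laws whose slopes differ by more than $2T^\epsilon/\sqrt{NT}$ and whose total variation distance tends to zero.

In case (a), carry out the construction with both orders replaced by their maximum. The resulting functions also meet the original smoothness bounds. We may therefore assume $\delta=0$ and $s<s_*(\gamma)$ in that case.

### E.1 The two mixtures

In this appendix, define $\lambda$ by

$$\lambda^s=T^{2\epsilon}/\sqrt{NT},$$

with a small $\epsilon>0$ chosen in Appendix E.4.

Under both mixtures, draw the $\alpha_i$ independently from a fixed density $f\in C^\infty(\mathbb R)$ supported in $[0,1]$. To check Assumption 5.1(i), divide $[0,1]$ into $\lfloor N/\log N\rfloor$ equal pieces. Since $f$ is bounded, Chernoff's inequality and a union bound show that every piece contains at most $C\log N$ coordinates, with probability tending to one. An interval $I$ meets at most $N|I|/\log N+2$ pieces. Condition (i) therefore holds with probability tending to one.

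Choose a nonnegative $C^\infty$ function $w$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}w(u-j)^2=1$. Such a function is obtained by normalizing any smooth bump that is positive on $(-1,1)$. For $z\in\mathbb Z^d$, put $w_z(x)=\prod_lw(x_l/\lambda-z_l)$. In the coordinate direction, use one of two families:

- *bumps:* $e_j(a)=w(a/\lambda-j)$, $j\in\mathbb Z$;
- *sinusoids:* $e_1(a)=\cos(a/\lambda)$ and $e_2(a)=\sin(a/\lambda)$.

In both cases $\sum_je_j^2=1$. Keep only the finitely many functions that are not identically zero on the unit cube or interval.

Fix an integer $K\ge2$. Let the $\xi_{zj}$ be i.i.d. and bounded, with the same first $K$ moments as $\mathcal N(0,1)$. Gauss–Hermite quadrature provides such a law. Define

$$\varphi_\xi(x,a)=\sum_{z,j}\xi_{zj}w_z(x)e_j(a).$$

At each point, a bounded number of terms are nonzero and their squared weights sum to one. Thus $\varphi_\xi$ is uniformly bounded, and $\varphi_\xi(x,a)$ has the first $K$ standard Gaussian moments. Its derivatives of order $l$ are $O(\lambda^{-l})$, so its Hölder norm of order $\tau$ is $O(\lambda^{-\tau})$.

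Put $\mu_m=c_1\lambda^{\tau_m}$ and $\mu_h=c_1\lambda^{\tau_h}$, with $c_1$ small enough for Assumption 5.1(iv). The two mixtures are as follows.

- Under $\mathbb P_1$, take $\theta_0=0$, $m_0=\mu_m\varphi_\xi$, $h_0=\mu_h\varphi_\xi$, and unit disturbance variances.
- Under $\mathbb P_0$, take $m_0=h_0=0$ and

$$\theta_0=\theta^\dagger:=\frac{\mu_m\mu_h}{1+\mu_m^2},\qquad \operatorname{Var}v_{it}=1+\mu_m^2,\qquad \operatorname{Var}\varepsilon_{it}=1+\frac{\mu_h^2}{1+\mu_m^2}.$$

Under $\mathbb P_0$, the pair $(D_{it},Y_{it})$ is Gaussian with covariance $I_2+(\mu_m,\mu_h)^\top(\mu_m,\mu_h)$. Let $\mu^2=\mu_m^2+\mu_h^2$ and $V_{it}=(\mu_mD_{it}+\mu_hY_{it})/\mu$. The orthogonal combination of $D_{it}$ and $Y_{it}$ is independent standard Gaussian noise under both mixtures and can be dropped.

The variables $(X,Z)$ have the same law under both mixtures. Under $\mathbb P_0$, the $V_{it}$ are i.i.d. $\mathcal N(0,1+\mu^2)$ and independent of $(X,Z)$. Under $\mathbb P_1$, they are conditionally independent with laws $\mathcal N(\mu\varphi_\xi(X_{it},\alpha_i),1)$.

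### E.2 The second moment of the likelihood ratio

Put $\kappa=\mu^2/(1+\mu^2)\asymp\lambda^{s-\delta}$. Let $\mathcal L_u$ be the density ratio of $\mathcal N(\mu u,1)$ to $\mathcal N(0,1+\mu^2)$. A Gaussian integral and Mehler's formula give

$$\mathcal K(u,u'):=\mathbb E_0[\mathcal L_u\mathcal L_{u'}]=\frac1{\sqrt{1-\kappa^2}}\exp\Big\{\frac{2\kappa uu'-\kappa^2(u^2+u'^2)}{2(1-\kappa^2)}\Big\}=\sum_{l\ge0}\frac{\kappa^l}{l!}\mathrm{He}_l(u)\mathrm{He}_l(u'),\tag{E.1}$$

where the $\mathrm{He}_l$ are the probabilists' Hermite polynomials. For bounded $u,u'$ and $\kappa\le1/2$, Taylor's theorem in $\kappa$ shows that truncating after term $l$ leaves an error $O(\kappa^{l+1})$.

Given $\xi$, the units are i.i.d. One unit's likelihood ratio is the average of $\prod_t\mathcal L_{\varphi_\xi(X_t,\alpha)}(V_t)$ over the posterior of $\alpha$ given $Z=(Z_1,\dots,Z_T)$. Let $\xi'$ be an independent copy of $\xi$. Let $\alpha,\alpha'$ be conditionally independent posterior draws given $Z$, and let $\mathbb E_\alpha$ average over $(Z,\alpha,\alpha')$. Define

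$$y=\int_{[0,1]^d}\big[\mathcal K\{\varphi_\xi(x,\alpha),\varphi_{\xi'}(x,\alpha')\}-1\big]dx,\qquad \bar y=\mathbb E_\alpha y .$$

Independence over dates and units gives

$$\mathbb E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2=\mathbb E_{\xi,\xi'}\big\{\mathbb E_\alpha(1+y)^T\big\}^N .$$

We have $0<1+y\le e^y$, and $e^u\le u+e^{u^2}$ for all real $u$. Apply the second inequality to $u=T(y-\bar y)$, and then use Jensen's inequality:

$$\{\mathbb E_\alpha(1+y)^T\}^N\le e^{NT\bar y}\{\mathbb E_\alpha e^{T^2(y-\bar y)^2}\}^N\le e^{NT\bar y}\,\mathbb E_\alpha e^{NT^2(y-\bar y)^2}.$$

Separate the term $l=1$ of (E.1) by writing $\bar y=\kappa\,\xi^\top\Gamma\xi'+F$, where

$$\Gamma=\Gamma^x\otimes\Gamma^a,\qquad \Gamma^x_{zz'}=\int_{[0,1]^d}w_zw_{z'}\,dx,\qquad \Gamma^a_{jj'}=\mathbb E_\alpha[e_j(\alpha)e_{j'}(\alpha')].$$

Hölder's and Jensen's inequalities now give

$$\Big\{\mathbb E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2\Big\}^3\le\mathbb E\,e^{3NT^2(y-\bar y)^2}\cdot\mathbb E\,e^{3NTF}\cdot\mathbb E\,e^{3NT\kappa\xi^\top\Gamma\xi'}.\tag{E.2}$$

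**Lemma E.1.** *Put $\Lambda=\|\Gamma^a\|_F^2$. Each factor in (E.2) is at most $1+o(1)$ if*

$$NT^2\kappa^2\lambda^d\to0,\qquad (NT\kappa^2)^2\lambda^d\to0,\qquad (NT\kappa)^2\lambda^d\Lambda\to0,\qquad NT\kappa^{K+1}\to0.\tag{E.3}$$

*Proof.* Fix $(\alpha,\alpha')$. Moment matching gives $\mathbb E_\xi\mathrm{He}_l\{\varphi_\xi(x,a)\}=0$ for $1\le l\le K$. By (E.1), the means of $y-\bar y$ and $F$ over $(\xi,\xi')$ are $O(\kappa^{K+1})$.

Group the entries of $(\xi,\xi')$ by their index $z$. There are $O(\lambda^{-d})$ independent groups, and each affects the integrands on a set of $x$ of volume $O(\lambda^d)$. Changing one group therefore moves $y-\bar y$ by $O(\kappa\lambda^d)$ and moves $F$ by $O(\kappa^2\lambda^d)$.

If changing the $z$th independent argument of a function $Q$ moves it by at most $b_z$, then $\mathbb Ee^{t(Q-\mathbb EQ)}\le\exp(t^2\sum_zb_z^2/8)$ [BLM13, Section 6.1]. Thus $y-\bar y$ and $F$, after centering, are sub-Gaussian with variance proxies $C\kappa^2\lambda^d$ and $C\kappa^4\lambda^d$.

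A centered sub-Gaussian variable $Q$ with proxy $b$ satisfies $\mathbb Ee^{tQ^2}\le(1-2tb)^{-1/2}$ for $0\le2tb<1$. Uniformly in $(\alpha,\alpha')$, the first two factors in (E.2) are therefore at most

$$e^{CNT^2\kappa^{2K+2}}(1-CNT^2\kappa^2\lambda^d)^{-1/2}\qquad\text{and}\qquad \exp\{CNT\kappa^{K+1}+C(NT\kappa^2)^2\lambda^d\}.$$

Both bounds tend to one by (E.3).

For the third factor, $\Gamma^x$ has $O(\lambda^{-d})$ nonzero entries, each $O(\lambda^d)$. Hence $\|\Gamma\|_F^2\le C\lambda^d\Lambda$. Let $\mathbf g$ be an independent standard Gaussian vector. Apply Hoeffding's lemma first to $\xi$ and then to $\xi'$:

$$\mathbb Ee^{t\xi^\top\Gamma\xi'}\le\mathbb Ee^{Ct^2\|\Gamma\xi'\|^2}=\mathbb Ee^{\sqrt{2C}\,t\,\mathbf g^\top\Gamma\xi'}\le\mathbb Ee^{C't^2\|\Gamma^\top\mathbf g\|^2}=\det(I-2C't^2\Gamma\Gamma^\top)^{-1/2}.$$

The last expression is finite and tends to one when $t^2\|\Gamma\|_F^2\to0$. Take $t=3NT\kappa$. $\square$

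### E.3 What the measurements reveal about the coordinate

**Lemma E.2.** *For bumps, $\Lambda\le C\lambda$. For sinusoids, $\Lambda\le C_l'(\lambda\sqrt T)^{2l}$ for every integer $l\ge1$.*

*Proof.* For bumps, the entries of $\Gamma^a$ are nonnegative and $\sum_je_j\le\sqrt2$. The marginal density of $\alpha$ is $f$, so each row sum is at most $\sqrt2\int e_jf\le C\lambda$. There are $O(\lambda^{-1})$ rows, which gives the first bound.

For sinusoids, conditional independence gives

$$|\Gamma^a_{jj'}|=\big|\mathbb E\{\mathbb E[e_j(\alpha)\mid Z]\,\mathbb E[e_{j'}(\alpha)\mid Z]\}\big|\le\mathbb E\big|\mathbb E[e^{\mathrm i\alpha/\lambda}\mid Z]\big|.$$

The mean of $Z$ is sufficient for $\alpha$. Let $\phi_T$ be the $\mathcal N(0,1/T)$ density. Integrating by parts $l$ times, the last expression is

$$\int\Big|\int e^{\mathrm ia/\lambda}f(a)\phi_T(u-a)\,da\Big|\,du\le\lambda^l\iint\big|\partial_a^l\{f(a)\phi_T(u-a)\}\big|\,da\,du .$$

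There are no boundary terms because $f$ is smooth with compact support. Since $\|\phi_T^{(j)}\|_{L^1}=O(T^{j/2})$, Leibniz's rule bounds the right side by a constant times $(\lambda\sqrt T)^l$. $\square$

### E.4 Proof of Theorem 5.3

We have $NT\kappa^2\asymp T^{4\epsilon}\lambda^{-2\delta}$. The first three quantities in (E.3) therefore have orders

$$T^{1+4\epsilon}\lambda^{d-2\delta},\qquad T^{8\epsilon}\lambda^{d-4\delta},\qquad NT^{1+4\epsilon}\lambda^{d-2\delta}\Lambda .\tag{E.4}$$

Also $\lambda=T^{-(1+\gamma-4\epsilon)/(2s)+o(1)}$. Each inequality between exponents below is strict at $\epsilon=0$ and so persists for small $\epsilon>0$.

*Case (a).* Here $\delta=0$ and $s<s_*(\gamma)$. The inequality $s<d(1+\gamma)/2$ makes the first quantity in (E.4) vanish. The second vanishes because $d\ge1$. For the third, at least one of two alternatives holds.

- If $s<(d+1)/2$, use bumps. The third quantity is then $O(T^{4\epsilon}NT\lambda^{d+1})=o(1)$.
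- If $s<1+\gamma$, use sinusoids. Then $\lambda\sqrt T\le T^{-c}$, so $\Lambda$ is negligible by Lemma E.2.

*Case (b).* Use sinusoids. Again $\lambda\le T^{-1/2-c}$, and $\Lambda$ is negligible. The first two quantities in (E.4) vanish because $d-2\delta>2$ and $d-4\delta>0$.

In both cases $\kappa$ decays like a power of $T$ whose exponent does not depend on $K$. A large fixed $K$ gives the last condition in (E.3). By Lemma E.1, $\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2\to1$. Hence the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero.

Condition the prior on the event that the coordinates satisfy Assumption 5.1(i). This changes each mixture by $o(1)$ in total variation and places all its components in $\mathcal G_{NT}$. The slopes under the two mixtures differ by $\theta^\dagger\asymp T^{2\epsilon}/\sqrt{NT}$, which eventually exceeds $2T^\epsilon/\sqrt{NT}$.

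For any estimator, the events $\{\sqrt{NT}|\widetilde\theta|<T^\epsilon\}$ and $\{\sqrt{NT}|\widetilde\theta-\theta^\dagger|<T^\epsilon\}$ are then disjoint. Its error probabilities under the two mixtures therefore sum to at least $1-o(1)$, uniformly over estimators. Each is an average of error probabilities over $\mathcal G_{NT}$, so their supremum over $\mathcal G_{NT}$ is at least $1/2-o(1)$. $\square$
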